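\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\rc}{\mathcal{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Vo}{\mathcal{V}_\circ}
\newcommand{\Usm}{\mathfrak{U}_{\mathrm{sm}}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\Ind}{\mathbf{1}}
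\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\av}{av}

\begin{document}

\title[Ergodic control of L\'evy-driven diffusions]{Ergodic control of L\'evy-driven diffusions without a Foster--Lyapunov stabilizability hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider ergodic control of nondegenerate diffusions that are controlled through the drift and driven by an arbitrary additive L\'evy process. We impose one structural condition. It holds for near-monotone costs, and it holds under the general structural hypothesis of Arapostathis, Pang and Zheng whenever the optimal value is finite. Under this condition, the vanishing discount method converges in $W^{1,q}_{\loc}$, $q<d/(d-1)$, to a weak solution of the Hamilton--Jacobi--Bellman (HJB) equation. This solution is unique among supersolutions with a suitable lower bound, and it characterizes the optimal stationary Markov controls.

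The Foster--Lyapunov stabilizability hypothesis of earlier work is, in its Sobolev form, equivalent to $W^{2,p}_{\loc}$ regularity of the solution, $p>d$. It is automatic for L\'evy measures with regular tails. For $d\ge2$, a compound Poisson example shows that it can fail and that the range of $q$ is optimal. Finally, with no structural condition, we solve the HJB equation weakly whenever a stable stationary control attains a finite minimum among such controls.
\end{abstract}

\subjclass[2020]{93E20, 60J76, 35Q93, 35R09}
\keywords{controlled jump diffusions, ergodic control, HJB equation, weak Harnack inequality}
\maketitle

\section{Introduction}

Ergodic control of nondegenerate diffusions is well understood for near-monotone costs and for uniformly stable dynamics \cite{ABG}. A structural hypothesis that interpolates between these two cases, and covers many-server queues, was introduced in \cite{ABP}. For continuous diffusions it yields the HJB equation as soon as the optimal value is finite. Less is known in the presence of jumps. Blanket stability is assumed in \cite{MR}, and also in \cite{BK}, which treats nonlocal and mixed local--nonlocal Bellman operators. The fractional Laplacian with a coercive cost is considered in \cite{BT}. Finite L\'evy measures are studied in \cite{ACPZ} for near-monotone costs, and by Arapostathis, Pang and Zheng \cite{APZ} under the hypothesis of \cite{ABP}. The result closest to ours is \cite[Theorem~5.2]{APZ}.

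Both \cite{ACPZ} and \cite{APZ} use a second hypothesis. It asks for a Markov control $\hat v$, a ball $\mathcal B$, and a smooth function $\V\ge0$ such that
\begin{equation}\label{E-FL}
\A_{\hat v}\V\le\hat\kappa\Ind_{\mathcal B}-\rc_{\hat v},
\end{equation}
where $\A$ is the generator and $\rc$ the running cost. The Harnack inequality fails for these operators \cite[Example~1.2]{ACPZ}, and $\V$ provides the barrier that controls the nonlocal term. For compactly supported L\'evy measures, \eqref{E-FL} can be derived from the finiteness of the optimal value \cite[Theorems~3.7 and~3.8]{ACPZ}. For unbounded jumps it has remained an essential assumption; see \cite[Remark~2.1]{APZ}.

In this paper we remove \eqref{E-FL}, together with all restrictions on the L\'evy measure, which may be infinite, singular and nonsymmetric, and need not have moments. We also weaken the structural hypothesis to Assumption~\ref{A1} below. Under this assumption, Theorem~\ref{T-main} gives the convergence of the vanishing discount method, existence and uniqueness for the HJB equation, and the verification of optimality. The solution is a weak one, in $W^{1,q}_\loc$ for $q<d/(d-1)$, and optimality holds from almost every initial state.

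We then determine what \eqref{E-FL} is needed for. Under Assumption~\ref{A1} and for $p>d$, the solution is in $W^{2,p}_\loc$ if and only if \eqref{E-FL} holds with a coercive Sobolev function $\V$ (Theorem~\ref{T-reg}). In that case we obtain all the conclusions of \cite[Theorem~5.2]{APZ}, now for every L\'evy measure. The condition is automatic for a class of L\'evy measures that includes the isotropic stable ones (Corollary~\ref{C-tail}). It is not automatic in general. For every $d\ge2$ we construct a compound Poisson model with smooth data and finite optimal value for which the solution is not in $W^{1,d/(d-1)}_\loc$, and the cost from the origin is infinite (Theorem~\ref{T-ex}). So neither the exponent nor the words ``almost every'' in Theorem~\ref{T-main} can be improved.

Our last result needs no structural hypothesis. A stable stationary control whose average cost is finite and minimal among such controls is always a minimizing selector for some weak solution of the HJB equation (Theorem~\ref{T-free}).

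The main tool is an $L^1$ weak Harnack inequality that also controls the gradient and the nonlocal tail (Lemma~\ref{L-WH}). It replaces the upper barrier. We prove it by Moser's method \cite[Section~8.6]{GT}; see \cite{DK} for this method in a nonlocal setting, and \cite{Mou,KK} for other weak Harnack inequalities for second order integro-differential operators. The lower bound on the discounted value functions follows an idea from \cite[Lemma~5.1]{APZ}. These estimates only produce a supersolution, since part of the nonlocal term might be lost in the limit. We show that every supersolution in our class is a solution, which adapts the passage from the optimality inequality to the optimality equation for Markov decision processes \cite{Sen}. Uniqueness follows by applying this fact to the minimum of two solutions.

Throughout, the jumps do not depend on the state or the control, and the diffusion matrix is not controlled. Thus we do not cover the state-dependent kernels of \cite{ACPZ,BK}.

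\subsection{Organization of the paper}
Section~\ref{S2} describes the model, and Section~\ref{S3} compares our assumption with earlier ones. The estimates for supersolutions are proved in Section~\ref{S4}, and the main results in Section~\ref{S5}. Section~\ref{S6} contains the singular example. In Section~\ref{S7} we drop the structural assumption.

\subsection{Notation}
We write $B_r(x)$ for open balls in $\Rd$, and $B_r=B_r(0)$. The exit time of the process from $B_r$ is $\tau_r$, and its hitting time of $B_r$ is $\breve\tau_r$. A function is \emph{coercive} if it tends to $+\infty$ as $|x|\to\infty$. The norm of $L^s(\Rd)$ is $\|\cdot\|_s$, and $\av(\varphi)$ is the average of $\varphi$ over $B_1$. By $\varphi_\epsilon$ we denote the mollification of $\varphi$ with a nonnegative kernel supported in $B_\epsilon$. The letters $p$ and $q$ always denote exponents with
\[
d<p<\infty,\qquad 1<q<\tfrac{d}{d-1}.
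\]
Positive constants $C$ and $c$ may change from line to line.

\section{The model and assumptions}\label{S2}

The state process solves
\begin{equation}\label{E-sde}
dX_t=b(X_t,U_t)\,dt+\sigma(X_t)\,dW_t+dL_t,\qquad X_0=x\in\Rd .
\end{equation}
Here $W$ is a standard Wiener process, and $L$ is an independent L\'evy process with generator
\[
\I\varphi(x):=\int\bigl(\varphi(x+z)-\varphi(x)-\Ind_{B_1}(z)\langle z,\nabla\varphi(x)\rangle\bigr)\,\nu(dz),\qquad\int(1\wedge|z|^2)\,\nu(dz)<\infty .
\]
The following \emph{standing hypotheses} are always in force. The action space $\mathbb U$ is compact and metrizable. The matrix $\sigma$ is locally Lipschitz and nonsingular. The drift $b$ and the running cost $\rc\ge0$ are Borel on $\Rd\times\mathbb U$ and continuous in $u$. The cost is locally bounded, and $|b(x,u)|+\|\sigma(x)\|\le C(1+|x|)$. Relaxed controls are included by taking the probability measures on $\mathbb U$ as the action space.

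Set $a:=\frac12\sigma\sigma^{\mathsf T}$, and
\[
\Lg\varphi:=a^{ij}\partial_{ij}\varphi+\I\varphi,\qquad
\A_u\varphi:=\Lg\varphi+\langle b(\cdot,u),\nabla\varphi\rangle,\qquad
\T\varphi(x):=\int_{B_1^c}\varphi(x+z)\,\nu(dz).
\]

\begin{lemma}\label{L-Lam}
There is a coercive nonnegative $\Lambda\in C^2(\Rd)$ such that $\T\Lambda$ is locally bounded and $\A_u\Lambda\le1$ for all $u$.
\end{lemma}

\begin{proof}
Let $h(x)=\log(1+|x|^2)$, so that $h(x+z)\le h(x)+h(z)+1$. Since $\nu(B_1^c)<\infty$, there is an unbounded, increasing, concave $\Phi\in C^2[0,\infty)$ with $\Phi(0)=0$ and $\int_{B_1^c}\Phi(1+h)\,d\nu<\infty$. By subadditivity, the jumps in $B_1^c$ contribute at most this integral to $\A_u\Phi(h)$. By concavity and linear growth, the other terms are at most $C\Phi'(0)$. Take a small multiple of $\Phi(h)$.
\end{proof}

An admissible control $U$ is a progressively measurable $\mathbb U$-valued process that is part of a weak solution of \eqref{E-sde}. By Lemma~\ref{L-Lam} there is no explosion. Let $\Usm$ be the set of Borel maps $v\colon\Rd\to\mathbb U$, and write $b_v$, $\rc_v$, $\A_v$ for the corresponding coefficients and operator. By Girsanov's theorem and localization, the feedback $U_t=v(X_t)$ defines a strong Markov process that is unique in law. We call $v$ \emph{stable} if this process has an invariant probability measure $\mu_v$. The \emph{frozen model} for $v$ has a single action and drift $b_v$. It also satisfies the standing hypotheses.

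For $0<r\le1$, Taylor's formula gives
\begin{equation}\label{E-split}
\I\varphi=\dv\J_r\varphi+\int_{B_r^c}\bigl(\varphi(\cdot+z)-\varphi\bigr)\,\nu(dz)-\langle c_r,\nabla\varphi\rangle,
\end{equation}
where
\[
\J_r\varphi(x):=\int_{B_r}\int_0^1(1-t)\langle z,\nabla\varphi(x+tz)\rangle\,z\,dt\,\nu(dz),\qquad c_r:=\int_{B_1\setminus B_r}z\,\nu(dz).
\]
We work in the spaces
\[
\X:=\{\varphi\in W^{1,1}_\loc:\T|\varphi|\in L^1_\loc\},\qquad
\X^p:=\{\varphi\in W^{2,p}_\loc:\T|\varphi|\in L^p_\loc\}.
\]
By \eqref{E-split} with $r=1$, and because $a$ is locally Lipschitz, $\Lg\varphi$ is a well-defined distribution for $\varphi\in\X$. Equations and inequalities for such functions are meant in the sense of distributions.

\subsection{The ergodic control problem}
Define
\[
\varrho_U(x):=\limsup_{T\to\infty}\frac1T\,\E^U_x\int_0^T\rc(X_t,U_t)\,dt,\qquad
\varrho_*:=\inf_{x\in\Rd}\,\inf_U\,\varrho_U(x).
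\]
With $H(x,\zeta):=\min_{u}[\langle b(x,u),\zeta\rangle+\rc(x,u)]$, the ergodic HJB equation is
\begin{equation}\label{E-HJB}
\Lg V+H(\cdot,\nabla V)=\varrho .
\end{equation}

\begin{definition}
A function $V\in\X$ is a \emph{weak solution} if it satisfies \eqref{E-HJB}, and a \emph{weak supersolution} if it satisfies \eqref{E-HJB} with $\le$ in place of $=$. A control $v\in\Usm$ is a \emph{selector} for $V$ if $\langle b_v,\nabla V\rangle+\rc_v=H(\cdot,\nabla V)$ a.e.
\end{definition}

Selectors exist by the measurable selection theorem. Our structural condition is the following.

\begin{assumption}\label{A1}
There is a coercive nonnegative $\Vo\in C^2(\Rd)$, with $\T\Vo$ locally bounded, such that
\[
\liminf_{|x|\to\infty}\,\min_{u\in\mathbb U}\,\bigl[\rc(x,u)-\delta\A_u\Vo(x)\bigr]>\varrho_*\qquad\forall\,\delta\in(0,1].
\]
\end{assumption}

In particular $\varrho_*<\infty$. The functions $F^\delta:=\rc-\delta\A_u\Vo$ are locally bounded. There are closed balls $D_\delta$ and constants $\epsilon_\delta,C_\circ>0$ such that
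\begin{equation}\label{E-F}
F^\delta\ge\varrho_*+2\epsilon_\delta\ \text{ on }D_\delta^c\times\mathbb U,\qquad
F^\delta=(1-\delta)\rc+\delta F^1\ge(1-\delta)\rc-\delta C_\circ .
\end{equation}
We let $\X_\circ$ be the set of $V\in\X$ such that $V+\delta\Vo$ is essentially bounded below for every $\delta>0$. For continuous $V\in\X$ this means $V^-=o(\Vo)$ at infinity, which is the condition used in \cite{APZ}.

\section{Examples}\label{S3}

\begin{example}\label{Ex1}
The structural hypothesis \cite[Assumption~2.1]{APZ} provides a set $\mathcal K$ on which $\rc$ is coercive, a ball $\mathcal B$, and coercive nonnegative functions $\V_1\in C^2$ and $F$ with
\[
\A_u\V_1\le\Ind_{\mathcal B}-F\ \text{ on }\mathcal K^c,\qquad
\A_u\V_1\le\Ind_{\mathcal B}+\rc\ \text{ on }\mathcal K .
\]
These inequalities force $\T\V_1$ to be locally bounded. With $\Vo=\frac12\V_1$ we get $F^\delta\ge\frac12\rc-1$ on $\mathcal K$ and $F^\delta\ge\frac\delta2F-1$ on $\mathcal K^c$. So $F^\delta$ is coercive, and Assumption~\ref{A1} holds if and only if $\varrho_*<\infty$. This covers the parallel server networks in \cite[Section~3]{APZ}.
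\end{example}

\begin{example}\label{Ex2}
Suppose that $\liminf_{|x|\to\infty}\min_u\rc(x,u)>\varrho_*$. Then Assumption~\ref{A1} holds with $\Vo$ a small multiple of $\Lambda$. The cost may be bounded here.
\end{example}

\section{Estimates for supersolutions}\label{S4}

Only the standing hypotheses are used in this section. The estimates on a given ball in Lemmas~\ref{L-int} and~\ref{L-WH} are uniform in the control, and involve $\sigma$ and $b$ only on a fixed larger ball.

\subsection{Linear estimates}
The \emph{localized model} has coefficients $b\Ind_{B_R}$ and $\sigma\circ\Pi_R$, where $\Pi_R$ is the projection onto $\bar B_R$. We denote its operators by $\Lg^R$ and $\A^R_u$.

We use the following standard result \cite{Kr07,Kr08}. Let $a$ be bounded, Lipschitz and uniformly elliptic, and let $1<s<\infty$. For large $\lambda$ and $f,g\in L^s(\Rd)$, the equation $\lambda\varphi-\partial_i(a^{ij}\partial_j\varphi)=f+\dv g$ has a unique solution in $W^{1,s}(\Rd)$. With $C$ independent of $\lambda$,
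\begin{equation}\label{E-Kr}
\begin{aligned}
\sqrt\lambda\|\varphi\|_s+\|\nabla\varphi\|_s&\le C\bigl(\|g\|_s+\lambda^{-1/2}\|f\|_s\bigr),\\
\lambda\|\varphi\|_s+\sqrt\lambda\|\nabla\varphi\|_s+\|\nabla^2\varphi\|_s&\le C\|f\|_s\qquad\text{if }g=0 .
\end{aligned}
\end{equation}

\begin{lemma}\label{L-lin}
Let $1<s<\infty$, and let $G(x,\zeta)$ be Borel and $K$-Lipschitz in $\zeta$, with $G(\cdot,0)=0$. For all $\lambda\ge\lambda_0(R,K,s)$, the map $\varphi\mapsto\lambda\varphi-\Lg^R\varphi-G(\cdot,\nabla\varphi)$ is a bijection from $W^{2,s}(\Rd)$ onto $L^s(\Rd)$, and from $W^{1,s}(\Rd)$ onto $W^{-1,s}(\Rd)$. Both inverses are Lipschitz, with constants that depend on $G$ only through $K$.
\end{lemma}

\begin{proof}
By \eqref{E-split}, the map differs from the operator in \eqref{E-Kr} by $\dv\J_r$ plus a Lipschitz map from $W^{1,s}$ to $L^s$. Let $\omega_r=\int_{B_r}|z|^2\,\nu(dz)$. Minkowski's inequality gives $\|\J_r\varphi\|_s\le\omega_r\|\nabla\varphi\|_s$ and $\|\dv\J_r\varphi\|_s\le\omega_r\|\nabla^2\varphi\|_s$. Choose $r$ small and then $\lambda$ large, and apply the contraction principle in the two norms on the left of \eqref{E-Kr}.
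\end{proof}

\begin{lemma}\label{L-Kry}
Let $R>0$.
\begin{enumerate}
\item[(a)] There are $\lambda$ and $C$ such that $\E^U_x\int_0^{\tau_R}e^{-\lambda t}|f(X_t)|\,dt\le C\|f\|_{L^p(B_R)}$ for all $x$, $U$ and $f$. Dynkin's formula, with any bounded discount rate, holds for functions in $\X^p$ and bounded stopping times $\tau\le\tau_R$.
\item[(b)] For $v\in\Usm$ and $\alpha>0$, the operator $G_\alpha f(x):=\E^v_x\int_0^{\tau_R}e^{-\alpha t}f(X_t)\,dt$ is bounded on $L^1(B_R)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) It suffices to take $0\le f\in C_c(\Rd)$. Let $\psi\in W^{2,p}(\Rd)$ solve $\lambda\psi-\Lg^R\psi-K|\nabla\psi|=f$, where $K=\sup_{B_R\times\mathbb U}|b|$. The commutator of $\Lg^R$ with mollification, applied to $\psi$, is at most $C\epsilon^{1-d/p}\|\nabla^2\psi\|_p$ in absolute value, and $\nabla\psi$ is uniformly continuous. Hence $\lambda\psi_\epsilon-\A_u\psi_\epsilon\ge f-o(1)$ uniformly on $B_R\times\mathbb U$. It\^o's formula for $\psi_\epsilon$ bounds the expectation by $2\|\psi\|_\infty\le C\|f\|_p$.

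For $\varphi\in\X^p$, take a cutoff function $\chi$ equal to $1$ on $B_{R+2}$. Dynkin's formula follows for $\chi\varphi$ by approximation in $W^{2,p}$, and for $(1-\chi)\varphi$ from the compensation formula for the jumps of $L$.

(b) Let $f\ge0$ be bounded and vanish outside $B_R$. For large $\lambda$, let $\psi=(\lambda-\A^R_v)^{-1}f\in W^{1,q}(\Rd)$. Alternating Lemma~\ref{L-lin} with Sobolev's embedding finitely many times gives $\psi\in W^{2,p}(\Rd)$. Dynkin's formula in the localized model then gives $G_\lambda f\le\psi$. Since $L^1\subset W^{-1,q}$, we have $\|\psi\|_q\le C\|f\|_1$. We also have $\|\psi\|_{W^{2,s}}\le C\|f\|_s$ for each of the finitely many exponents $s$ used. Thus $G_\lambda$ is bounded on $L^1(B_R)$, and some power $G_\lambda^k$ maps $L^1(B_R)$ boundedly into $L^\infty(B_R)$. The claim follows from the resolvent identity
\[
G_\alpha=\sum_{j<k}(\lambda-\alpha)^jG_\lambda^{j+1}+(\lambda-\alpha)^kG_\alpha G_\lambda^k.\qedhere
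\]
\end{proof}

For $\varphi\in\X$ and $s\ge1$, set
\[
N_s(\varphi,R):=\|\varphi\|_{W^{1,s}(B_R)}+\bigl\|\T|\varphi|\bigr\|_{L^s(B_R)}+\|\Lg\varphi\|_{L^s(B_R)} .
\]

\begin{lemma}\label{L-int}
The following hold.
\begin{enumerate}
\item[(a)] If $1<s<\infty$ and $\varphi\in\X$, then $\|\varphi\|_{W^{2,s}(B_R)}\le CN_s(\varphi,R+3)$.
\item[(b)] A subset of $\X^p$ on which $N_1(\cdot,R+3)$ is bounded is relatively compact in $W^{1,q}(B_R)$.
\item[(c)] Suppose that a family of functions $\varphi\in\X$ is bounded in $W^{1,q}_\loc$, that $\T|\varphi|$ is bounded in $L^p_\loc$, and that $|\Lg\varphi|\le C_R(1+|\varphi|+|\nabla\varphi|)$ on each $B_R$. Then the family is bounded in $W^{2,p}_\loc$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Lg_0$ be $\Lg^{R+3}$ with $\nu$ restricted to $B_1$. Let $\chi\in C_c^\infty(B_{R+1})$ equal $1$ on $B_R$. Then
\begin{multline*}
\Lg_0(\chi\varphi)=\chi\bigl(\Lg\varphi-\T\varphi+\nu(B_1^c)\varphi\bigr)+\varphi\Lg_0\chi+2\langle a\nabla\chi,\nabla\varphi\rangle\\
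+\int_{B_1}\bigl(\chi(\cdot+z)-\chi\bigr)\bigl(\varphi(\cdot+z)-\varphi\bigr)\,\nu(dz).
\end{multline*}
So $(\lambda-\Lg_0)(\chi\varphi)$ vanishes outside $B_{R+2}$, and its $L^s$ norm is at most $CN_s(\varphi,R+3)$ for $s\ge1$. Lemma~\ref{L-lin} gives (a). It also gives (b), because $L^1(B_{R+2})$ embeds compactly in $W^{-1,q}(\Rd)$. For (c), alternate (a) with Sobolev's embedding.
\end{proof}

\subsection{A weak Harnack inequality}

\begin{lemma}\label{L-WH}
For $R,\kappa>0$ there is a constant $C$ with the following property. If $v\in\Usm$, and $w\in\X^p$ is positive on $\Rd$ and satisfies $\A_vw\le\kappa w$ a.e.\ in $B_{R+10}$, then
\[
N_1(w,R)\le C\inf_{B_R}w .
\]
\end{lemma}

\begin{proof}
Let $\Phi(t)$ be $\log t$, or $t^\gamma$ with $0<\gamma<1$, and let $r\le1$. We have $\nu(B_r^c)\le Cr^{-2}$ and $|c_r|\le Cr^{-1}$. Concavity gives $\dv\J_r\Phi(w)\le\Phi'(w)\dv\J_rw$. Since $w>0$, it follows from \eqref{E-split} that a.e.\ in $B_{R+10}$,
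\[
|\Phi''(w)|\langle a\nabla w,\nabla w\rangle\le Cr^{-2}w\Phi'(w)+Cr^{-1}|\nabla\Phi(w)|-a^{ij}\partial_{ij}\Phi(w)-\dv\J_r\Phi(w).
\]
Multiply by a cutoff function for $B_r(y)\subset B_{2r}(y)$, and integrate the last two terms by parts. For $B_{3r}(y)\subset B_{R+10}$ we obtain
\begin{equation}\label{E-Cac}
\int_{B_r(y)}|\Phi''(w)|\,|\nabla w|^2\le C\int_{B_{3r}(y)}\bigl(r^{-2}w\Phi'(w)+r^{-1}|\nabla\Phi(w)|\bigr).
\end{equation}
Put $\Omega=B_{R+4}$ and $\ell=\log w$, and scale $w$ so that $\int_\Omega\ell=0$. We show that $\inf_{B_R}w\ge c$ and $N_1(w,R)\le C$.

\emph{Step 1.} Let $M$ be the supremum of $r^{1-d}\int_{B_r(y)}|\nabla\ell|$ over all $r\le1$ and $y$ with $B_{6r}(y)\subset B_{R+10}$. It is finite because $\ell\in C^1$. For such a pair, $B_{3r}(y)$ is covered by a bounded number of balls of radius $r/2$ with centers in $B_{3r}(y)$, and these balls are admissible in the supremum. So \eqref{E-Cac} gives $\int_{B_r(y)}|\nabla\ell|^2\le C(1+M)r^{d-2}$. By the Cauchy--Schwarz inequality $M^2\le C(1+M)$, and hence $M\le C$.

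Therefore $\int_{\Omega\cap B}|\nabla\ell|\le Cr^{d-1}$ for every ball $B$ of radius $r$. By the John--Nirenberg inequality \cite[Theorem~7.21]{GT}, there is $\gamma_0>0$, independent of $w$, such that
\begin{equation}\label{E-JN}
\int_\Omega\bigl(w^{\gamma_0}+w^{-\gamma_0}+|\nabla\ell|^2\bigr)\le C .
\end{equation}

\emph{Step 2.} Let $x\in B_R$ and $\tau=\tau_{R+4}$. Dynkin's formula for a cutoff function gives $\mathbb P^v_x(\tau\le1)\le C\,\E^v_x[1\wedge\tau]$. Since also $\mathbb P^v_x(\tau>1)\le\E^v_x[1\wedge\tau]$, we get $\E^v_x[1\wedge\tau]\ge c$. By \eqref{E-JN}, the set $\{w<\epsilon\}\cap\Omega$ has measure at most $C\epsilon^{\gamma_0}$. Dynkin's formula and Lemma~\ref{L-Kry}(a) now give
\[
w(x)\ge e^{-\kappa}\,\E^v_x\int_0^{1\wedge\tau}w(X_t)\,dt\ge e^{-\kappa}\epsilon\bigl(c-C\epsilon^{\gamma_0/p}\bigr).
\]
A fixed small $\epsilon$ yields $\inf_{B_R}w\ge c$.

\emph{Step 3.} Let $\theta=1+\frac1{2d}$, $0<\gamma<1$, and $R\le\rho<\rho'\le R+4$. Sobolev's inequality and \eqref{E-Cac} give
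\[
\|w^{\theta\gamma}\|_{W^{1,1}(B_\rho)}\le C\|w^{\gamma/2}\|_{W^{1,2}(B_\rho)}^{2\theta}\le C\|w^\gamma\|_{W^{1,1}(B_{\rho'})}^{\theta}.
\]
Choose $n\ge1$ with $\gamma:=\theta^{-n}\le\gamma_0/2$. Then $\|w^\gamma\|_{W^{1,1}(\Omega)}\le C$ by \eqref{E-JN}, and $n$ iterations give $\|w\|_{W^{1,1}(B_{R+2})}\le C$. Finally,
\[
\T w+(\kappa w-\A_vw)=\bigl(\kappa+\nu(B_1^c)\bigr)w-a^{ij}\partial_{ij}w-\langle b_v,\nabla w\rangle-\dv\J_1w .
\]
Both terms on the left are nonnegative. Integrating against a cutoff function for $B_R\subset B_{R+1}$ bounds each of them in $L^1(B_R)$. Hence $N_1(w,R)\le C$.
\end{proof}

We first apply this to problems with bounded costs.

\begin{lemma}\label{L-bdd}
Let $f(x,u)\ge0$ be bounded, Borel, continuous in $u$, and zero for large $|x|$. Let $\beta(x)$ be bounded and Borel, with $\inf\beta>0$. Then
\[
\psi(x):=\inf_U\E^U_x\int_0^\infty e^{-\int_0^t\beta(X_s)\,ds}f(X_t,U_t)\,dt
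\]
belongs to $\X^p$ and solves $\min_u[\A_u\psi+f(\cdot,u)]=\beta\psi$.
\end{lemma}

\begin{proof}
Fix $R$ and a large $\lambda\ge\sup\beta$. Starting from $\psi_0=0$, use Lemma~\ref{L-lin} to define $\psi_{k+1}\in W^{2,p}(\Rd)$ by
\[
\lambda\psi_{k+1}-\min_u[\A^R_u\psi_{k+1}+f]=(\lambda-\beta)\psi_k .
\]
By Dynkin's formula, $\psi_{k+1}$ is the $\lambda$-discounted value of the cost $f+(\lambda-\beta)\psi_k$ in the localized model. So $\psi_k$ increases with $k$ and is at most $\sup f/\inf\beta$. Lemma~\ref{L-WH}, applied to $\psi_k+1$, and Lemma~\ref{L-int} bound the sequence in $W^{2,p}_\loc$. Its limit solves the equation for the localized model. The same lemmas bound these solutions in $W^{2,p}$ on each fixed ball as $R\to\infty$. A subsequential limit is a bounded solution in $\X^p$, and it equals $\psi$ by Dynkin's formula.
\end{proof}

\begin{corollary}\label{C-min}
For each $R>0$ there is $\kappa_R>0$ such that, for all $v\in\Usm$, $x\in B_R$ and Borel $f\ge0$,
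\[
\E^v_x\int_0^{\tau_{R+11}}e^{-t}f(X_t)\,dt\ge\kappa_R\int_{B_R}f .
\]
\end{corollary}

\begin{proof}
We may assume that $f$ is bounded and vanishes outside $B_R$. Let $\psi_n$ be given by Lemma~\ref{L-bdd} in the frozen model, with $\beta=1+n\Ind_{\{|x|>R+10\}}$. Then $\A_v\psi_n=\psi_n-f$ in $B_{R+10}$. Lemma~\ref{L-WH}, applied to $\psi_n+\epsilon$ with $\epsilon\to0$, gives $\int_{B_R}f\le C\psi_n(x)$, with $C$ independent of $n$. By right continuity of the paths, $\lim_n\psi_n(x)$ is at most the expectation in the statement.
\end{proof}

\begin{lemma}\label{L-erg}
Let $v\in\Usm$.
\begin{enumerate}
\item[(a)] If $v$ is stable, then $\mu_v$ is unique and equivalent to Lebesgue measure. If also $f$ is Borel and bounded below, then $\frac1T\E^v_x\int_0^Tf(X_t)\,dt$ has lower limit at least $\mu_v(f)$ for every $x$, and converges to $\mu_v(f)$ for a.e.\ $x$.
\item[(b)] If $\limsup_{T\to\infty}\frac1T\E^v_x\int_0^T\Ind_B(X_t)\,dt>0$ for some $x$ and some ball $B$, then $v$ is stable.
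\end{enumerate}
\end{lemma}

\begin{proof}
Let $P_t$ be the transition semigroup, and $Q=\int_0^\infty e^{-t}P_t\,dt$. By Lemma~\ref{L-Kry}(a) and Corollary~\ref{C-min}, each measure $Q(x,\cdot)$ is equivalent to Lebesgue measure. So is every $Q$-invariant probability. Hence there is at most one, since two distinct ones would produce two mutually singular ones.

(a) By uniqueness, $\mu_v$ is ergodic. For bounded $f$, Birkhoff's theorem holds under $\mathbb P_x^v$ for a.e.\ $x$. It then holds for every $x$, because $Q(x,\cdot)$ is absolutely continuous. Truncation gives the lower bound. For $f\in L^1(\mu_v)$, the a.e.\ convergence is the pointwise ergodic theorem for Markov semigroups \cite{Kre}.

(b) Along some sequence, the measures $\pi_T=\frac1T\int_0^TP_t(x,\cdot)\,dt$ converge vaguely to a finite measure $\mu\ne0$. Let $0\le f\in C_c(\Rd)$. Then $|\pi_T(Qf)-\pi_T(f)|\le2\|f\|_\infty/T$, and $Qf$ is continuous by Lemma~\ref{L-bdd}. Therefore $\mu Q\le\mu$, and equality holds because the total masses agree. The measure $\mu P_t$ is also $Q$-invariant, so it equals $\mu$.
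\end{proof}

\subsection{Calculus for weak supersolutions}
The operator $\I$ commutes with mollification, and $a$ is locally Lipschitz. So Friedrichs' commutator lemma \cite[Lemma~II.1]{DL} gives
\begin{equation}\label{E-Fr}
\Lg\varphi_\epsilon-(\Lg\varphi)_\epsilon\to0\quad\text{in }L^1_\loc\qquad\forall\,\varphi\in\X .
\end{equation}
Moreover $\varphi_\epsilon\in\X^p$, and $\T|\varphi_\epsilon-\varphi|\to0$ in $L^1_\loc$ by dominated convergence. The next lemma is a version of Kato's inequality \cite{Kato}.

\begin{lemma}\label{L-Kato}
Let $\varphi\in\X$ with $g:=\Lg\varphi\in L^1_\loc$. Let $\Psi\in C^2(\mathbb R)$ be convex, with $\Psi'$ bounded. Then
\[
\Lg\Psi(\varphi)\ge\Psi'(\varphi)g+\Psi''(\varphi)\langle a\nabla\varphi,\nabla\varphi\rangle,\qquad
\Lg\varphi^+\ge g\Ind_{\{\varphi>0\}} .
\]
\end{lemma}

\begin{proof}
By convexity, the first inequality holds for $\varphi_\epsilon$ with $\Lg\varphi_\epsilon$ in place of $g$. Let $\epsilon\to0$, using \eqref{E-Fr}, and Fatou's lemma for the last term. For the second inequality, approximate $t^+$ by convex functions that vanish on $(-\infty,0]$ and whose derivatives increase to $\Ind_{(0,\infty)}$.
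\end{proof}

\begin{lemma}\label{L-Dyn}
Let $v\in\Usm$, $\alpha\ge0$ and $0\le w\in\X$, and let $f\in L^1_\loc$ be Borel and bounded below. Suppose that $\xi:=\alpha w-\A_vw-f$ is a nonnegative distribution, and thus a Radon measure.
\begin{enumerate}
\item[(a)] For a.e.\ $x$ and all $T>0$, we have $\E^v_x\int_0^Te^{-\alpha t}f(X_t)\,dt\le w(x)$. This holds for every $x$ if $w\in\X^p$.
\item[(b)] If $\alpha=0$ and $v$ is stable, then $\mu_v(f)+\kappa_R\,\mu_v(B_R)\,\xi(B_{R-1})\le0$ for all $R>1$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{E-Fr}, $\alpha w_\epsilon-\A_vw_\epsilon=f+\xi_\epsilon+r_\epsilon$, where $r_\epsilon\to0$ in $L^1_\loc$. By Lemma~\ref{L-Kry}(b) and a diagonal argument, there is a sequence $\epsilon\to0$ along which, for a.e.\ $x$,
\[
w_\epsilon(x)\to w(x),\qquad\E^v_x\int_0^{\tau_N}e^{-\beta t}|r_\epsilon(X_t)|\,dt\to0\quad\forall\,N,\beta>0 .
\]
Fix such an $x$. To get (a), apply Dynkin's formula to $w_\epsilon\ge0$ up to $T\wedge\tau_N$, and let $\epsilon\to0$ and then $N\to\infty$. If $w\in\X^p$, no mollification is needed.

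For (b), let $\beta,\epsilon\in(0,1)$ and $N\ge R+11$. Dynkin's formula gives
\[
w_\epsilon(x)\ge\E^v_x\int_0^{\tau_N}e^{-\beta t}(f+\xi_\epsilon+r_\epsilon)(X_t)\,dt .
\]
We have $e^{-\beta t}\ge(1-\beta)\int_0^te^{-\beta s}e^{-(t-s)}\,ds$. So the Markov property and Corollary~\ref{C-min} give
\[
\E^v_x\int_0^{\tau_N}e^{-\beta t}\xi_\epsilon(X_t)\,dt\ge(1-\beta)\kappa_R\,\xi(B_{R-1})\,\E^v_x\int_0^{\tau_N}e^{-\beta s}\Ind_{B_R}(X_s)\,ds .
\]
Let $\epsilon\to0$ and $N\to\infty$. Then multiply by $\beta$ and let $\beta\to0$, using Lemma~\ref{L-erg}(a) and the Abelian theorem.
\end{proof}

\section{The HJB equations}\label{S5}

We now carry out the vanishing discount method. For $\alpha\in(0,1)$, let
\[
V_\alpha(x):=\inf_U\E^U_x\int_0^\infty e^{-\alpha t}\rc(X_t,U_t)\,dt\in[0,\infty],\qquad\widetilde V_\alpha:=V_\alpha-\av(V_\alpha).
\]
The next lemma shows in particular that $\widetilde V_\alpha$ is well defined for small $\alpha$. Let $\psi_{\alpha,n}\in\X^p$ be the function in Lemma~\ref{L-bdd} for $f=\rc\Ind_{B_n}$ and $\beta=\alpha$.

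\begin{lemma}\label{L-disc}
Under Assumption~\ref{A1}, there are constants $\alpha_\delta,C_\delta>0$, $\delta\in(0,1]$, with the following properties.
\begin{enumerate}
\item[(a)] For $\alpha\le\alpha_1$, we have $V_\alpha\in\X$ and $\Lg V_\alpha+H(\cdot,\nabla V_\alpha)=\alpha V_\alpha$.
\item[(b)] The family $\{\widetilde V_\alpha:\alpha\le\alpha_1\}$ is relatively compact in $W^{1,q}_\loc$, and $\T|\widetilde V_\alpha|$ is bounded in $L^1_\loc$. Also, $\limsup_{\alpha\to0}\alpha\av(V_\alpha)\le\varrho_*$.
\item[(c)] $\widetilde V_\alpha\ge-\delta\Vo-C_\delta$ a.e., for $\alpha\le\alpha_\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\psi=\psi_{\alpha,n}$, and let $v$ be a minimizer in its equation. Fix $\delta$ and put $m=\min_{\Rd}(\psi+\delta\Vo)$. For every $x$ and $U$ we have $m\le V_\alpha(x)+\Vo(x)$, and $\limsup_{\alpha\to0}\alpha V_\alpha(x)\le\varrho_U(x)$ by the Abelian theorem. Hence
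\begin{equation}\label{E-m}
\limsup_{\alpha\to0}\,\sup_n\,\alpha m\le\varrho_* .
\end{equation}
Choose $\alpha_\delta$ so that $\alpha m\le\varrho_*+\epsilon_\delta$ for all $n$ and all $\alpha\le\alpha_\delta$. Fix such an $\alpha$.

Since $\Vo$ is coercive, every minimum point $x_0$ of $\psi+\delta\Vo$ lies in $B_n$ once $n$ is large. On $B_n$ we have
\begin{equation}\label{E-sup}
\A_v(\psi+\delta\Vo)=\alpha\psi-F^\delta_v .
\end{equation}
Suppose $x_0\notin D_\delta$. Since $\psi(x_0)\le m$, the right side is at most $-\epsilon_\delta/2$ near $x_0$, by \eqref{E-F}. Dynkin's formula started at $x_0$ then contradicts the minimality of $x_0$. So $x_0\in D_\delta$.

The function $w=\psi+\delta\Vo-m+1$ satisfies $w\ge1$ and $w(x_0)=1$. By \eqref{E-sup}, $\A_vw\le\kappa w$ on $B_n$, with $\kappa=1+\varrho_*+\epsilon_\delta+C_\circ$. Lemma~\ref{L-WH} bounds $N_1(w,R)$, for $B_R\supset D_\delta$ and $n\ge R+10$, by a constant that depends only on $R$ and $\delta$. In particular $|\av(\psi)-m|\le C_\delta$. Therefore $\widetilde\psi:=\psi-\av(\psi)$ satisfies
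\begin{equation}\label{E-psi}
\widetilde\psi\ge-\delta\Vo-C_\delta,\qquad N_1(\widetilde\psi,R)\le C_{R,\delta},
\end{equation}
for $\alpha\le\alpha_\delta$ and all large $n$, with constants independent of $\alpha$ and $n$.

As $n\to\infty$, $\psi_{\alpha,n}$ increases to a function $\psi_\alpha\le V_\alpha$. By \eqref{E-psi} and Lemma~\ref{L-int}(b), the convergence holds in $W^{1,q}_\loc$. By monotone convergence, $\T\psi_{\alpha,n}\to\T\psi_\alpha$ in $L^1_\loc$. So $\psi_\alpha\in\X$ solves the equation in (a). Lemma~\ref{L-Dyn}(a), with a selector for $\psi_\alpha$, gives $V_\alpha\le\psi_\alpha$ a.e. Thus $V_\alpha=\psi_\alpha$ a.e. Parts (b) and (c) follow from \eqref{E-m}, \eqref{E-psi} and Lemma~\ref{L-int}(b).
\end{proof}

The next lemma says that a supersolution in $\X_\circ$ cannot be strict anywhere.

\begin{lemma}\label{L-def}
Under Assumption~\ref{A1}, let $V\in\X_\circ$, $v\in\Usm$ and $\varrho\le\varrho_*$ satisfy $\A_vV+\rc_v\le\varrho$. Then $v$ is stable, $\mu_v(\rc_v)=\varrho=\varrho_*$, and $\A_vV+\rc_v=\varrho_*$.
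\end{lemma}

\begin{proof}
Let $\xi=\varrho-\rc_v-\A_vV$. For $\delta\in(0,1)$, choose a constant $C$ so that $w=V+\delta\Vo+C\ge0$. Then $\xi=-\A_vw-f$, with $f=F^\delta_v-\varrho$. By \eqref{E-F}, $f\ge2\epsilon_\delta-C\Ind_{D_\delta}$. So Lemmas~\ref{L-Dyn}(a) and~\ref{L-erg}(b) show that $v$ is stable. By Lemma~\ref{L-Dyn}(b) and \eqref{E-F},
\[
(1-\delta)\mu_v(\rc_v)-\delta C_\circ+\kappa_R\,\mu_v(B_R)\,\xi(B_{R-1})\le\varrho\le\varrho_* .
\]
On the other hand, $\mu_v(\rc_v)=\varrho_v(x)\ge\varrho_*$ for a.e.\ $x$, by Lemma~\ref{L-erg}(a). Letting $\delta\to0$ gives $\mu_v(\rc_v)=\varrho=\varrho_*$, and $\xi(B_{R-1})=0$ for every $R$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{T-main}
Let Assumption~\ref{A1} hold.
\begin{enumerate}
\item[(a)] As $\alpha\searrow0$, we have $\alpha V_\alpha\to\varrho_*$ and $\widetilde V_\alpha\to V_*$ in $W^{1,q}_\loc(\Rd)$, for every $q\in(1,\frac d{d-1})$. The limit $V_*$ belongs to $\X_\circ$ and is a weak solution of
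\begin{equation}\label{E-HJB*}
\Lg V_*+H(\cdot,\nabla V_*)=\varrho_* .
\end{equation}
\item[(b)] For $v\in\Usm$, the following are equivalent:
\begin{enumerate}
\item[(i)] $v$ is a selector for $V_*$;
\item[(ii)] $v$ is stable and $\mu_v(\rc_v)=\varrho_*$;
\item[(iii)] $\varrho_v(x)=\varrho_*$ for a.e.\ $x$;
\item[(iv)] $\varrho_v(x)=\varrho_*$ for some $x$.
\end{enumerate}
In particular, such controls exist.
\item[(c)] If $V\in\X_\circ$ is a weak supersolution of \eqref{E-HJB} with $\varrho\le\varrho_*$, then $\varrho=\varrho_*$ and $V-V_*$ is constant.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{L-def}, applied with a selector, shows that every supersolution as in (c) solves \eqref{E-HJB*}. We first show that two solutions $V,V'\in\X_\circ$ of \eqref{E-HJB*} differ by a constant. Let $\varphi=V-V'$ and
\[
g:=\Lg\varphi=H(\cdot,\nabla V')-H(\cdot,\nabla V)\in L^1_\loc .
\]
For $k\in\mathbb R$, the function $Y_k:=V\wedge(V'+k)=V-(\varphi-k)^+$ is in $\X_\circ$. By Lemma~\ref{L-Kato},
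\[
\Lg Y_k\le\varrho_*-H(\cdot,\nabla V)-g\Ind_{\{\varphi>k\}}=\varrho_*-H(\cdot,\nabla Y_k).
\]
So $Y_k$ is a supersolution, and hence a solution. This means that $\Lg(\varphi-k)^+=g\Ind_{\{\varphi>k\}}$ for every $k$. Integrate this identity against $e^{-k^2}dk$. With $\Psi(t)=\int(t-k)^+e^{-k^2}dk$, we get $\Lg\Psi(\varphi)=\Psi'(\varphi)g$. Since $\Psi''>0$, the first inequality of Lemma~\ref{L-Kato} forces $\nabla\varphi=0$ a.e.

Next take any sequence $\alpha\to0$. By Lemma~\ref{L-disc}, along a subsequence, $\widetilde V_\alpha$ converges in $W^{1,q}_\loc$ and a.e.\ to some $V$, and $\alpha V_\alpha$ converges in $W^{1,q}_\loc$ to a constant $\varrho\le\varrho_*$. Fatou's lemma gives $\T|V|\in L^1_\loc$, and Lemma~\ref{L-disc}(c) gives $V\in\X_\circ$. Test the discounted equation with $0\le\eta\in C_c^\infty(\Rd)$. By \eqref{E-split} with $r=1$, all terms converge except possibly $\int\eta\,\T\widetilde V_\alpha$. Since $\widetilde V_\alpha\ge-\Vo-C_1$, Fatou's lemma gives
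\[
\int\eta\,\T V\le\liminf\int\eta\,\T\widetilde V_\alpha .
\]
So $V$ is a weak supersolution with constant $\varrho\le\varrho_*$. Hence $\varrho=\varrho_*$ and $V$ solves \eqref{E-HJB*}. Since $\av(V)=0$, the limit does not depend on the subsequence. This proves (a) and (c).

In (b), Lemma~\ref{L-def} gives (i)$\Rightarrow$(ii), Lemma~\ref{L-erg}(a) gives (ii)$\Rightarrow$(iii), and (iii)$\Rightarrow$(iv) is trivial. Assume (iv). The frozen model for $v$, with cost $\rc_v$, then has optimal value $\varrho_*$. It satisfies Assumption~\ref{A1} with the same $\Vo$. Part (a) for that model gives $V\in\X_\circ$ with $\A_vV+\rc_v=\varrho_*$. This $V$ is a weak supersolution for the original model, so $V-V_*$ is constant by (c). Comparing the two equations gives (i).
\end{proof}

\subsection{Regularity of the solution}
We next identify the role of the Foster--Lyapunov inequality \eqref{E-FL}.

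\begin{theorem}\label{T-reg}
Let Assumption~\ref{A1} hold, and fix $p>d$. The following are equivalent:
\begin{enumerate}
\item[(i)] $V_*\in W^{2,p}_\loc(\Rd)$;
\item[(ii)] \eqref{E-FL} holds a.e.\ for some $\hat v\in\Usm$, some ball $\mathcal B$, some $\hat\kappa>0$, and some coercive nonnegative $\V\in\X^p$.
\end{enumerate}
If they hold, then $V_*\in\X^p$, and $\widetilde V_\alpha\to V_*$ in $C^{1,\gamma}$ on compact sets for $\gamma<1-d/p$. Every selector $v$ for $V_*$ has $\varrho_v(x)=\varrho_*$ for all $x$. Moreover, for $|x|>r>0$,
\begin{equation}\label{E-rep}
V_*(x)=\min_U\,\E^U_x\biggl[\int_0^{\breve\tau_r}\bigl(\rc(X_t,U_t)-\varrho_*\bigr)\,dt+V_*(X_{\breve\tau_r})\biggr].
\end{equation}
The minimum is over admissible controls with $\E^U_x[\breve\tau_r]<\infty$, and every selector for $V_*$ attains it.
\end{theorem}

\begin{proof}
Assume (i). Then \eqref{E-HJB*} gives $\T V_*\in L^p_\loc$. Since $V_*\ge-\Vo-C$, we get $V_*\in\X^p$. Let $v$ be a selector. For a suitable constant $C$, the function $w=V_*+\frac12\Vo+C$ is nonnegative and coercive, and $\A_vw=\varrho_*-F^{1/2}_v$ is locally bounded. By \eqref{E-F}, outside a ball we have both $F^{1/2}\ge\frac12\rc$ and $F^{1/2}\ge\varrho_*+2\epsilon_{1/2}$. So $F^{1/2}-\varrho_*\ge c\rc$ there, and (ii) holds with $\V=w/c$.

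Assume (ii). Let $\psi=\psi_{\alpha,n}$ and $M=\max_{\Rd}(\psi-\V)$. We have
\[
\A_{\hat v}(\psi-\V)\ge\alpha\psi-\hat\kappa\Ind_{\mathcal B}.
\]
Suppose that $M>0$. Then $\psi>0$ at a maximum point of $\psi-\V$, so by Dynkin's formula this point lies in $\bar{\mathcal B}$. Lemma~\ref{L-WH} applies to $w=M+1+\V-\psi\ge1$ with $\kappa=\hat\kappa$. It gives $\av(w)\le C$, and so $M\le\av(\psi)+C$. The last inequality is trivial if $M\le0$. Together with \eqref{E-psi}, it yields
\[
|\widetilde\psi|\le\V+\Vo+C
\]
for $\alpha\le\alpha_1$ and large $n$. By Lemma~\ref{L-int}(b) and (c), $\widetilde\psi$ is bounded in $W^{2,p}(B_R)$ for $\alpha\le\alpha_1$ and large $n$, with a bound that depends only on $R$. Hence $\psi_\alpha\in\X^p$, and $V_\alpha=\psi_\alpha$ everywhere by Lemma~\ref{L-Dyn}(a). The family $\widetilde V_\alpha$ is therefore bounded in $W^{2,p}_\loc$. This gives (i) and the convergence in $C^{1,\gamma}$.

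Let $v$ be a selector for $V_*$. Apply Lemma~\ref{L-Dyn}(a) to $V_*+\delta\Vo+C$ and use \eqref{E-F}. We get $(1-\delta)\varrho_v(x)\le\varrho_*+\delta C_\circ$ for all $x$ and $\delta\in(0,1)$, so $\varrho_v\equiv\varrho_*$.

It remains to prove \eqref{E-rep}. Write $\breve\tau=\breve\tau_r$, and suppose $\E^U_x[\breve\tau]<\infty$. Dynkin's formula for the bounded function $\psi_{\alpha,n}$ gives, as $n\to\infty$,
\[
\widetilde V_\alpha(x)\le\E^U_x\biggl[\int_0^{\breve\tau}e^{-\alpha t}\bigl(\rc(X_t,U_t)-\alpha\av(V_\alpha)\bigr)\,dt+e^{-\alpha\breve\tau}\widetilde V_\alpha(X_{\breve\tau})\biggr].
\]
Since $X_{\breve\tau}\in\bar B_r$, letting $\alpha\to0$ gives the inequality $\le$ in \eqref{E-rep}.

For the selector $v$, let $h(x)=\E^v_x\int_0^\infty e^{-t}\Ind_{B_r}(X_t)\,dt$. By Lemma~\ref{L-bdd} and Corollary~\ref{C-min}, $h\in\X^p$, $0<h\le1$, and $\A_vh=h$ outside $B_r$. For large $K$, the function $V_*+\Vo-Kh$ is bounded below and satisfies $\A_v(V_*+\Vo-Kh)\le-2\epsilon_1$ outside $B_r$. Hence $\E^v_x[\breve\tau]<\infty$. Dynkin's formula and Fatou's lemma, applied to $V_*+\delta\Vo$, give
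\[
V_*(x)+\delta\Vo(x)\ge\E^v_x\biggl[\int_0^{\breve\tau}\bigl((1-\delta)\rc_v(X_t)-\delta C_\circ-\varrho_*\bigr)\,dt+V_*(X_{\breve\tau})\biggr].
\]
Letting $\delta\to0$ gives the reverse inequality.
\end{proof}

\begin{remark}
Under the two assumptions of \cite[Theorem~5.2]{APZ}, Assumption~\ref{A1} holds by Example~\ref{Ex1}, and (ii) holds for every $p$. That theorem is therefore contained in Theorems~\ref{T-main} and~\ref{T-reg}. Its stochastic representation follows by letting $r\searrow0$ in \eqref{E-rep}.
\end{remark}

\begin{corollary}\label{C-tail}
Let Assumption~\ref{A1} hold. Suppose that, for some $r_0>2$, the restriction of $\nu$ to $B_{r_0}^c$ has a density $k$ with $k(z)\le C\nu(B_1(z))$. Then the conditions of Theorem~\ref{T-reg} hold for every $p>d$.
\end{corollary}

\begin{proof}
By Fubini's theorem,
\[
\int_{B_{r_0}^c}|V_*(x+z)|\,k(z)\,dz\le C\int_{B_1(x)}\T|V_*|,
\]
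and the right side is locally bounded in $x$. The rest of $\T|V_*|$ is in $L^s_\loc$ whenever $V_*$ is. Starting from $s=q$, alternate Lemma~\ref{L-int}(a) with Sobolev's embedding.
\end{proof}

The corollary applies to every compactly supported $\nu$. It also applies when, outside a ball, $\nu$ has a density comparable to a nonincreasing radial function. This includes isotropic stable and tempered stable processes, and Gaussian jumps with isotropic covariance.

\section{An example with a singular solution}\label{S6}

In this section we show that Theorem~\ref{T-main} is sharp, even for the models of \cite{APZ}.

\begin{theorem}\label{T-ex}
Let $d\ge2$. There is a model with a single action, smooth bounded $b$ and $\sigma$, a smooth coercive cost, and a finite L\'evy measure with moments of all orders, for which $\varrho_*<\infty$ and the following hold.
\begin{enumerate}
\item[(a)] $V_*\notin W^{1,d/(d-1)}(B_\rho)$ for every $\rho>0$.
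\item[(b)] The ergodic cost from $x=0$ is infinite.
\end{enumerate}
In particular, \eqref{E-FL} has no nonnegative solution in $\X^p$ for any $p>d$.
\end{theorem}

\begin{proof}
The process will jump from the origin into small traps, where it is almost at rest and the cost is high. We arrange for its invariant density to be explicit. For $n\ge1$, let $y_n=4ne_1$ and $r_n=\exp(-25^n)$. Set
\[
\nu=\sum_{n\ge1}2^{-n}\delta_{y_n},\qquad\phi(x)=c\,(1+|x|^2)^{-d-1},\qquad\int\phi=1 .
\]
The vector field
\[
\beta_0(x)=-\frac1{\phi(x)}\int\int_0^1\phi(x-tz)\,z\,dt\,\nu(dz)
\]
is smooth and parallel to $e_1$. It is bounded and Lipschitz, because $\phi(x-z)\le C(1+|z|^2)^{d+1}\phi(x)$ and $|\nabla\phi|\le C\phi$. It satisfies $\dv(\phi\beta_0)=\int(\phi(\cdot-z)-\phi)\,\nu(dz)$.

Take a divergence-free $\Theta\in C_c^\infty(B_1;\Rd)$ with $\Theta(0)=e_1$. Take $\chi\in C_c^\infty(B_1)$ with $0\le\chi\le1$ and $\chi=1$ on $B_{1/2}$. Define
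\begin{align*}
\beta&=\beta_0-\sum_n\frac{\phi(y_n)}{\phi}\,\langle\beta_0(y_n),e_1\rangle\,\Theta(\cdot-y_n),\\
\varsigma&=1-\sum_n\chi(\cdot-y_n)\bigl(1-r_n^2-|\cdot-y_n|^2\bigr).
\end{align*}
Then $\beta$ is bounded and Lipschitz, $\beta(y_n)=0$, and $\dv(\phi\beta)=\dv(\phi\beta_0)$. The function $\varsigma$ is positive. Let $a=\varsigma I$ and $b=\nabla\varsigma+\varsigma\nabla\log\phi+\beta$. The generator is
\[
\A\varphi=\phi^{-1}\dv(\phi\varsigma\nabla\varphi)+\langle\beta,\nabla\varphi\rangle+\T\varphi-\varphi,
\]
so $\int\phi\,\A\varphi=0$ for all $\varphi\in C_c^\infty(\Rd)$. The martingale problem is well posed, and therefore $\phi\,dx$ is invariant by Echeverr\'{\i}a's theorem \cite{Ech}.

Let $g_n(x)=\chi((x-y_n)/r_n)$ and
\[
\rc(x)=|x|^2+\sum_n2^{-n}r_n^{-d}g_n(x).
\]
Then $\int\rc\phi<\infty$, so $\varrho_*<\infty$ by Lemma~\ref{L-erg}(a). Assumption~\ref{A1} holds with $\Vo=\Lambda$. The hypothesis of Example~\ref{Ex1} also holds, with $\mathcal K=\Rd$.

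On $B_{r_n}(y_n)$ we have $\varsigma\le2r_n^2$ and $|b|\le Cr_n$. Hence $|\A g_n|\le C$ on $\Rd$, uniformly in $n$, and $\E_xg_n(X_t)\ge1-Ct$ for $x\in B_{r_n/2}(y_n)$. So $Z(x):=\E_x\int_0^\infty e^{-t}\rc(X_t)\,dt$ is at least $c\,2^{-n}r_n^{-d}$ on that ball. Consequently
\begin{equation}\label{E-Z}
\T Z\ge c\,4^{-n}r_n^{-d}\qquad\text{on }B_{r_n/2}.
\end{equation}

(a) The function $w=V_*+\Lambda+C$ satisfies $\A w\le\varrho_*+1-\rc$. By Lemma~\ref{L-Dyn}(a) with $\alpha=1$, we have $w\ge Z$ a.e.\ if $C$ is large. Since $\varsigma=1$ on $B_1$,
\[
\T w\le C+w-\Delta w-\langle b,\nabla w\rangle\qquad\text{in }B_1 .
\]
Suppose that $w\in W^{1,d/(d-1)}(B_\rho)$ for some $\rho<1$. Then $\int\eta\,\T w\le C\|\eta\|_{W^{1,d}}$ for all Lipschitz $\eta\ge0$ with compact support in $B_\rho$. Let $\eta_n$ equal $1$ on $B_{r_n}$, equal $2\log|x|/\log r_n-1$ for $r_n\le|x|\le\sqrt{r_n}$, and vanish elsewhere. Then
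\[
\|\eta_n\|_{W^{1,d}}\le C\,25^{-n(d-1)/d}\le C\,5^{-n},
\]
while $\int\eta_n\T w\ge c\,4^{-n}$ by \eqref{E-Z}. This is impossible for large $n$.

(b) Let $\Gamma$ be the Green function of $2-\Delta-\langle b,\nabla\rangle$ in $B_1$ with pole at $0$. Conditioning on the first jump gives $Z(0)\ge\int_{B_1}\Gamma\,\T Z$. Since $d\ge2$, we have $\Gamma(y)\ge c\log(1/|y|)$ near $0$. By \eqref{E-Z}, $Z(0)\ge c\,(25/4)^n$ for all large $n$. So $Z(0)=\infty$, and the ergodic cost from $0$ is infinite.

By Lemma~\ref{L-Dyn}(a), a nonnegative solution of \eqref{E-FL} in $\X^p$ would make the ergodic cost finite from every point. So there is none.
\end{proof}

\begin{remark}
In \cite[Theorem~4.1]{APZ} the optimal value is stated to be independent of the initial state under the structural hypothesis and finiteness of the cost alone. Part (b) shows that this must be read in the almost everywhere sense. In that sense it follows from Theorem~\ref{T-main}(b).
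\end{remark}

\section{The HJB equation without a structural hypothesis}\label{S7}

Without Assumption~\ref{A1}, an optimal stable control need not exist. We show that when one does exist, the HJB equation can still be solved. We make no claim of uniqueness in this generality. The proof is a policy improvement argument, in which the control is changed only where the relevant gradients are bounded.

\begin{theorem}\label{T-free}
Assume only the standing hypotheses. Let $v$ be stable, with $\varrho:=\mu_v(\rc_v)<\infty$. Suppose that $\mu_{v'}(\rc_{v'})\ge\varrho$ for every stable $v'$ that agrees with $v$ outside a bounded set. Then \eqref{E-HJB} has a weak solution $V$, in $W^{1,q}_\loc$ for every $q<\frac d{d-1}$, for which $v$ is a selector.
\end{theorem}

\begin{proof}
Define $\X_\circ$ with $\Vo=\Lambda$. Let $v'$ be any stable control, and let $f$ be locally bounded and coercive, with $\mu_{v'}(f)<\infty$. By Lemma~\ref{L-erg}(a), the frozen model with cost $f-\inf f$ has value $\mu_{v'}(f)-\inf f$, and it satisfies Assumption~\ref{A1}. By Theorem~\ref{T-main}, the Poisson equation $\A_{v'}\varphi+f=\mu_{v'}(f)$ has a solution in $\X_\circ$ that belongs to every $W^{1,q}_\loc$.

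Choose a continuous coercive $h\ge0$ with $\mu_v(h)<\infty$. Let $\varphi_1$ and $\varphi_2$ solve the Poisson equations under $v$ for $\rc_v+h$ and for $h$, respectively. Then $V:=\varphi_1-\varphi_2$ satisfies $\A_vV+\rc_v=\varrho$. It remains to show that $v$ is a selector for $V$.

Suppose it is not. Then there are a bounded Borel set $S$ of positive measure, on which $\varphi_2$, $\nabla\varphi_1$ and $\nabla\varphi_2$ are bounded, and a control $v'$ equal to $v$ off $S$, such that
\[
g:=\langle b_v-b_{v'},\nabla V\rangle+\rc_v-\rc_{v'}>0\quad\text{on }S .
\]
The functions $f_i:=-\A_{v'}\varphi_i$ differ from $-\A_v\varphi_i$ by bounded functions that vanish off $S$. So they are locally bounded and coercive. Apply Lemma~\ref{L-Dyn} to $\varphi_i+\delta\Lambda+C$. By Lemma~\ref{L-erg}(b), $v'$ is stable, and letting $\delta\to0$ gives $\mu_{v'}(f_i)\le0$.

We claim that $\mu_{v'}(f_2)=0$. Suppose instead that $\gamma:=-\mu_{v'}(f_2)>0$. Let $\varphi_3\in\X_\circ$ solve $\A_{v'}\varphi_3+f_2=-\gamma$. Adding a constant, we may assume that $\varphi_3\ge\varphi_2$ on $S$. The difference $\varphi=\varphi_2-\varphi_3$ satisfies $\A_{v'}\varphi=\gamma$, and $\nabla\varphi^+=0$ a.e.\ on $S$. By Lemma~\ref{L-Kato},
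\[
\A_v\varphi^+=\A_{v'}\varphi^+\ge\gamma\Ind_{\{\varphi>0\}} .
\]
Hence $\varphi_2\wedge\varphi_3=\varphi_2-\varphi^+\in\X_\circ$ satisfies
\[
\A_v(\varphi_2\wedge\varphi_3)+h\le\mu_v(h)-\gamma\Ind_{\{\varphi>0\}} .
\]
Lemma~\ref{L-def}, in the frozen model for $v$ with cost $h$, gives $\varphi\le0$ a.e. Lemma~\ref{L-Dyn}(a), applied to $-\varphi$ under $v'$, then gives $\gamma T\le-\varphi(x)$ for a.e.\ $x$ and all $T$. This is absurd, and the claim follows.

Finally, $f_1-f_2=\rc_{v'}-\varrho+g$. Since $\mu_{v'}(S)>0$, we obtain
\[
\mu_{v'}(\rc_{v'})=\varrho+\mu_{v'}(f_1)-\mu_{v'}(g)<\varrho,
\]
which contradicts the hypothesis on $v$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABG} A. Arapostathis, V. S. Borkar, and M. K. Ghosh, \emph{Ergodic control of diffusion processes}, Cambridge University Press, 2012.

\bibitem{ABP} A. Arapostathis, A. Biswas, and G. Pang, \emph{Ergodic control of multi-class $M/M/N+M$ queues in the Halfin--Whitt regime}, Ann. Appl. Probab. \textbf{25} (2015), 3511--3570.

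\bibitem{MR} J.-L. Menaldi and M. Robin, \emph{On optimal ergodic control of diffusions with jumps}, in Stochastic analysis, control, optimization and applications, Birkh\"auser, 1999, 439--456.

\bibitem{BK} A. Biswas and S. Khan, \emph{Existence-uniqueness for nonlinear integro-differential equations with drift in $\mathbb R^d$}, arXiv:2206.13797.

\bibitem{BT} A. Biswas and E. Topp, \emph{Nonlocal ergodic control problem in $\mathbb R^d$}, arXiv:2305.19527.

\bibitem{ACPZ} A. Arapostathis, L. Caffarelli, G. Pang, and Y. Zheng, \emph{Ergodic control of a class of jump diffusions with finite L\'evy measures and rough kernels}, SIAM J. Control Optim. \textbf{57} (2019), 1516--1540. Numbering as in arXiv:1801.07669.

\bibitem{APZ} A. Arapostathis, G. Pang, and Y. Zheng, \emph{Ergodic control of diffusions with compound Poisson jumps under a general structural hypothesis}, Stochastic Process. Appl. \textbf{130} (2020). Numbering as in arXiv:1908.01068.

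\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic partial differential equations of second order}, 2nd ed., Springer, 1983.

\bibitem{DK} B. Dyda and M. Kassmann, \emph{Regularity estimates for elliptic nonlocal operators}, arXiv:1509.08320.

\bibitem{Mou} C. Mou, \emph{Existence of $C^\alpha$ solutions to integro-PDEs}, arXiv:1801.01028.

\bibitem{KK} T. Klimsiak and T. Komorowski, \emph{On the maximum principles and the quantitative version of the Hopf lemma for uniformly elliptic integro-differential operators}, arXiv:2010.07181.

\bibitem{Sen} L. I. Sennott, \emph{Stochastic dynamic programming and the control of queueing systems}, Wiley, 1999.

\bibitem{Kr07} N. V. Krylov, \emph{Parabolic and elliptic equations with VMO coefficients}, Comm. Partial Differential Equations \textbf{32} (2007), 453--475.

\bibitem{Kr08} N. V. Krylov, \emph{Lectures on elliptic and parabolic equations in Sobolev spaces}, American Mathematical Society, 2008.

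\bibitem{Kre} U. Krengel, \emph{Ergodic theorems}, de Gruyter, 1985.

\bibitem{DL} R. J. DiPerna and P.-L. Lions, \emph{Ordinary differential equations, transport theory and Sobolev spaces}, Invent. Math. \textbf{98} (1989), 511--547.

\bibitem{Kato} T. Kato, \emph{Schr\"odinger operators with singular potentials}, Israel J. Math. \textbf{13} (1972), 135--148.

\bibitem{Ech} P. Echeverr\'{\i}a, \emph{A criterion for invariant measures of Markov processes}, Z. Wahrsch. Verw. Gebiete \textbf{61} (1982), 1--16.

\end{thebibliography}

\end{document}
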